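# On the Sign of Feature Learning in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Huang, Cao and Zou (2025) showed that the neurons of a weight-tied quadratic diffusion model align with both the signal and the noise in its training data. We ask what the trained network does with these features when it denoises or generates, and prove that it subtracts them. In high dimension, gradient descent at width $m$ yields a denoiser that returns its input minus twice the data mean, up to mean squared error $\Theta(m^{-1/2})$. The average denoised patch is therefore the negative of the average training patch, and the DDPM and DDIM samplers output Gaussian noise minus an explicit multiple of the mean. At high noise, the sign changes at exactly five neurons. The reflection also holds at near-minimizers of the loss for all large widths. For general activations and prediction targets, we compute the corresponding coefficient over a polynomially long stretch of training.

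## 1 Introduction

Feature learning theory measures what a network has learned by the inner products between its weights and the patterns in the data. Han et al. (2025) brought this approach to diffusion models (Ho et al., 2020). They train a two-layer weight-tied network with quadratic activation on images made of a signal patch $\mu_y$ and a noise patch $\xi_i$. They identify a stationary point where $\langle w_r,\mu_y\rangle/\langle w_r,\xi_i\rangle=\Theta(n\cdot\mathrm{SNR}^2)$, and conclude that denoising learns more balanced features than classification.

In their analysis these inner products are positive. The network is $f(W,y)=m^{-1/2}\sum_r\langle w_r,y\rangle^2w_r$, so positive alignment with a feature $\mu$ forces $\langle f(W,y),\mu\rangle\ge0$ for every input $y$. But $f$ predicts the noise, and a denoiser subtracts this prediction. This leads us to ask

> *what does the trained model do with the features it has learned, and what does it generate?*

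**Notations.** We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. For a symmetric 3-tensor $T$, the contractions $T(a)$, $T(a,b)$ and $T(a,b,c)$ are a matrix, a vector and a scalar. $\mathrm{Sym}$ averages over permutations of the indices. Positive constants $c,C$ may change between lines, and $a\asymp b$ means $cb\le a\le Cb$.

### 1.1 Our main results

Let $\bar x$ be the mean training patch, $x_t=\alpha x+\beta\epsilon$ a noisy patch, and $\hat x$ the network's estimate of $x$. The ideal denoiser and the zero network both satisfy $\mathbb E\hat x=\bar x$.

**Theorem 1.1 (Informal).** *For bounded data with nonzero mean, in high dimension and at large width:*

- *For **denoising**, gradient descent gives $\hat x\approx x_t/\alpha-2\bar x$, so that $\mathbb E\hat x\approx-\bar x$.*
- *For **sampling**, the output is close to Gaussian noise minus a positive multiple of $\bar x$.*
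- *For **near-minimizers** of the loss, $\mathbb E\hat x\approx-\bar x$ still holds.*

The factor two does not depend on the data, the noise level or the initialization scale. It is the degree of the activation.

### 1.2 Related Work

**Training dynamics of diffusion models.** The model, the expansion of its loss and the positive alignment come from Han et al. (2025). Their theorems describe the weights and do not treat the denoiser or the sampler. Weight-tied score networks with a skip connection are studied by Shah et al. (2023), Cui et al. (2025) and Bardone et al. (2026). Most recently, Wu and Cao (2026) proved that a softmax network with a trainable skip connection first recovers the score of a Gaussian, including its mean, and then memorizes. We show that alignment with the mean can also produce the opposite mean.

**Prediction targets.** Li and He (2025) observed that noise prediction can fail where clean-data prediction succeeds. Kim (2026) and Kang et al. (2026) explain this by error floors from the noise that a bottleneck discards. Those floors vanish once the bottleneck has full rank. Our error is a signed bias inside the span of the data, with an exact coefficient, and it persists at widths above the dimension. Shifts in the mean color of samples have also been observed empirically (Deck and Bischoff, 2023).

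**Techniques.** We use closed dynamics for inner products, as in Saad and Solla (1995). We also use the tensor description of polynomial networks (Arjevani et al., 2025) and permutation-invariant critical points (Arjevani and Vinograd, 2023).

## 2 Problem setting

The network applies the same map to every patch, so we work with individual patches.

**Definition 2.1 (Data).** The data are patches $x_1,\dots,x_N\in\mathbb R^d$, listed with multiplicity, with mean $\bar x$. The expectation $\mathbb E$ is over a uniformly chosen patch $x$ and an independent $\epsilon\sim\mathcal N(0,I)$.

The data of Han et al. are the case $N=2n$, with patches $\mu_{y_i}$ and $\xi_i$. There $\mu_1\perp\mu_{-1}$ have norm $\|\mu\|$, the $\xi_i$ are Gaussian with variance $\sigma_\xi^2$ on the orthogonal complement, and $\mathrm{SNR}=\|\mu\|/(\sigma_\xi\sqrt d)$.

**Neural network functions.** We take
$$f(W,y)=\frac1{\sqrt m}\sum_{r=1}^m\sigma(\langle w_r,y\rangle)\,w_r,$$
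with $\sigma(z)=z^2$ except in Theorem 3.5.

**Training objective and algorithm.** As in Han et al., each noise level $\alpha,\beta>0$ has its own weights. Put $\gamma=\alpha/\beta$ and $x_t=\alpha x+\beta\epsilon$. We run
$$W^{k+1}=W^k-\eta\nabla L(W^k),\qquad L(W)=\mathbb E\|f(W,x_t)-\epsilon\|^2,$$
from $w_r^0\sim\mathcal N(0,\sigma_0^2I)$, independent of each other and of the data.

**Denoiser and sampler.** The standard denoiser, and its distance from the rule "subtract twice the mean", are
$$\hat x=\frac{x_t-\beta f(W,x_t)}\alpha,\qquad \mathcal E(W)=\mathbb E\Big\|\hat x-\Big(\frac{x_t}\alpha-2\bar x\Big)\Big\|^2 .$$
Given levels $(\alpha_j,\beta_j)$ with $\gamma_1>\dots>\gamma_J$ and networks $W_j$, we consider samplers
$$Y_{j-1}=Y_j-\Delta_jf(W_j,\alpha_jY_j)+\pi_j\epsilon_j,\qquad Y_J\sim\mathcal N(0,\alpha_J^{-2}I),\tag{1}$$
where $\Delta_j>0$, $\pi_j\ge0$ and the $\epsilon_j$ are independent standard Gaussians. With $\gamma_0^{-1}=0$, DDIM (Song et al., 2021) has $\Delta_j=\gamma_j^{-1}-\gamma_{j-1}^{-1}$ and $\pi_j=0$. DDPM has $\Delta_j=\gamma_j(\gamma_j^{-2}-\gamma_{j-1}^{-2})$. We write $Z_j\sim\mathcal N(0,\varsigma_j^2I)$ for the sequence produced by the same randomness with $f=0$.

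## 3 Main results

We analyze gradient descent under the following condition.

**Condition 3.1.** As $d\to\infty$:

1. $N$, $\alpha$, $\beta$ and the width $m\ge3$ are fixed.
2. The Gram matrix of the patches converges in probability to a fixed matrix $K$, with $\mathbf 1^\top K\mathbf 1>0$ and $\max_aK_{aa}<R^2$.
3. $\sigma_0^2=q/d$ for a fixed $q>0$.
4. The learning rate is fixed, with $0<\eta\le\eta_0(K,m,q,\alpha,\beta)$.

The second item says that the mean does not vanish. It holds for the data of Han et al. with any fixed $n$, labels, $\|\mu\|$ and SNR. The scale $q$ may be arbitrarily small, so the weights need not stay near initialization.

**Theorem 3.1 (Denoising).** *Under Condition 3.1 there is $k_0$ with the following property. For every fixed $k_1\ge k_0$, with probability tending to one, all iterates $k_0\le k\le k_1$ satisfy $\langle w_r^k,\bar x\rangle>0$ for every $r$, and*
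$$\mathcal E(W^k)\le Cm^{-1/2},\qquad\|\mathbb E\hat x+\bar x\|\le Cm^{-1/2}.$$
*If $m\ge C$, then also $\mathcal E(W^k)\ge m^{-1/2}/C$. The constant $C$ depends only on $R$, $\gamma$ and the limit of $\|\bar x\|$.*

Thus every neuron points toward the mean while the denoiser points away from it. The sampler accumulates this displacement.

**Theorem 3.2 (Sampling).** *Suppose $\|x_a\|\le R$ for all $a$, and $\mathcal E(W_j)\le\varepsilon^2$ at every level. For $\varepsilon^2\le\delta<1$, with probability at least $1-\delta$,*
$$\|Y_0-(Z_0-\Lambda\bar x)\|\le\frac{C\varepsilon}{\sqrt\delta},\qquad\Lambda=2\sum_{j=1}^J\Delta_j\gamma_j^3\varsigma_j^2>0 .$$
*Here $C$ depends only on $R$ and the schedule.*

By Theorem 3.1, trained networks satisfy the hypothesis with $\varepsilon=O(m^{-1/4})$. The width needed for these bounds to be small depends on the data and the noise level. At high noise we can determine the coefficient at every width $m\ge3$.

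**Theorem 3.3 (Critical width).** *Let $\rho_m$ be the positive root of $2(m-1)\rho^3+3\rho^2=1$, and put*
$$c_m=\frac{6\rho_m^2-1}{6\rho_m^2+1}.$$
*Fix $K$, $m\ge3$ and $\varepsilon>0$. For all sufficiently small $\gamma$, we can choose $k_0$ so that the iterates in Theorem 3.1 also satisfy $\|\mathbb E\hat x-c_m\bar x\|\le\varepsilon$. Moreover, $c_m<0$ if and only if $m\ge5$.*

Theorem 3.1 fixes the horizon before $d$ grows. The next result covers all weights with a smaller loss, however they are found.

**Theorem 3.4 (Further optimization).**

1. *In the setting of Theorem 3.1, with probability tending to one, every $W$ with $L(W)\le L(W^{k_0})$ satisfies*
$$\|\mathbb E\hat x+\bar x\|\le Cm^{-1/4}+\sqrt2\,\gamma^2R^2\|\bar x\|.$$
*If in addition $\langle w_r,\bar x\rangle\ge0$ for all $r$, then $\mathcal E(W)\le Cm^{-1/2}$.*

2. *Suppose $\|x_a\|\le R$ for all $a$. Let $\ell\ge1$ be an integer with $d\ge N+\ell$ and $m\ge\binom{N+2}3+2\ell$. Then every $W$ satisfies*
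$$\|\mathbb E\hat x+\bar x\|^2\le\gamma^{-2}\big(L(W)-\inf L\big)+CN/\ell,$$
*where $C$ depends only on $R$ and $\gamma$.*

The second part has no upper bound on the width. Hence neither a bottleneck nor a poor local minimum explains the reflection.

Finally, we vary the activation and replace the target $\epsilon$ in $L$ by $\lambda\epsilon+\nu x$. For a standard normal variable $Z$, define
$$a_0=\mathbb E\,\sigma(\beta\sqrt qZ),\qquad\kappa=\frac{\mathbb E[(Z^2-1)\,\sigma(\beta\sqrt qZ)]}{a_0}.$$

**Theorem 3.5 (General activations and targets).** *Let $\sigma$ be locally Lipschitz with polynomially bounded derivative and $a_0\ne0$. Suppose $\|x_a\|\le R$ for all $a$, $\sigma_0^2=q/d$, $m\le d$ and $0<\eta\le1/(2a_0^2)$. With probability at least $1-33m/d$, for all $k$ with $1+\eta k\le cm^{1/4}$ and all $x$ with $\|x\|\le R$,*
$$\big\|\mathbb E_\epsilon f(W^k,\alpha x+\beta\epsilon)-(\nu+\lambda\gamma\kappa)\bar x\big\|\le C\Big(e^{-2a_0^2\eta k}+\frac{(1+\eta k)^2}{\sqrt m}\Big).$$
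*The constants depend only on $\sigma,R,q,\alpha,\beta,\lambda,\nu$. If $\sigma$ is positively homogeneous of degree $p$, then $\kappa=p$.*

The target has mean $\nu\bar x$, so the bias is $\lambda\gamma\kappa\bar x$. This theorem covers a window in which each neuron moves little, as in lazy training (Chizat et al., 2019). It makes no claim about later times.

**Alignment does not determine how a feature is used.** Both $\mathbb E\hat x\approx-\bar x$ and positive alignment of all neurons hold at the same iterates. Inner products alone therefore cannot certify that a denoiser restores a feature.

## 4 Proof overview

### 4.1 The loss as regression onto a constant

Rescale by $h=\gamma x$, $\bar h=\gamma\bar x$ and $v_r=\beta^{2/3}m^{-1/6}w_r$. Then
$$f(W,x_t)=T(h+\epsilon,h+\epsilon),\qquad T=\sum_rv_r^{\otimes3}.$$
Let $\tau=\mathbb E\,T(\epsilon,\epsilon)=\sum_r\|v_r\|^2v_r$ and $\bar f=\mathbb Ef$. Define
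$$e=2\bar h-\bar f,\qquad Q=\mathbb E\|f-\bar f\|^2,\qquad A=\mathbb E\,T(h,h,\bar h)=\sum_r\langle v_r,\bar h\rangle\,\mathbb E\langle v_r,h\rangle^2 .$$

**Lemma 4.1.** *We have $\mathbb E\hat x+\bar x=e/\gamma$, $\ \gamma^2\mathcal E=\|e\|^2+Q$, and*
$$L=d-4\|\bar h\|^2+\|e\|^2+Q+4A.\tag{2}$$

Apart from $4A$, the DDPM loss is thus the squared distance from $f$ to the constant $2\bar h$. The term $A$ is nonnegative when the neurons align with the mean.

To see why this constant appears, take $m$ orthogonal neurons of equal length, orthogonal to the data, and add a small common shift in the data span. Because the layers share weights, the shift has two effects.

- It adds a nearly constant output $\tau$, which costs $\|\tau\|^2$.
- It creates a slope of about $2\langle\tau,h\rangle/m$ in each of $m$ directions of pure noise, which gains $4\langle\tau,\bar h\rangle$.

The best trade is $\tau=2\bar h$. The network accepts an error along the features in order to remove noise elsewhere.

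### 4.2 Gradient descent

As $d\to\infty$, the inner products follow a deterministic *limiting trajectory* that is invariant under permutations of the neurons. On it,
$$v_r=u+z_r,\qquad\langle z_r,z_{r'}\rangle=b\,(\delta_{rr'}-1/m),\tag{3}$$
where the $z_r$ form a regular simplex orthogonal to $u$ and to the data.

**Convergence.** We must exclude two kinds of limit. The origin has zero Hessian, so we compare the decay rates of $b$ and $\langle u,\bar h\rangle$ directly. A nonzero limit with identical neurons is excluded because $b$ grows near it.

**Lemma 4.2.** *The limiting trajectory converges to a stationary point with $L<d$, $\langle u,\bar h\rangle>0$, $b>0$ and $\partial_bL=0$.*

**Stationary point.** Stationarity in $b$, in $u$ and in the overall scale forces $\|u\|\asymp b\asymp m^{-1/2}$ for large $m$. This gives the following bounds.

**Lemma 4.3.** *At this point $\|e\|$, $Q$ and $A$ are at most $Cm^{-1/2}$. If $m\ge C$, then $Q\ge m^{-1/2}/C$.*

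Theorem 3.1 follows from these three lemmas. The appendices contain all proofs.

## 5 Examples

This section evaluates our formulas in three settings. We report no numerical experiments.

### 5.1 Signal-noise data

With balanced labels, the data of Han et al. have mean
$$\bar x=\tfrac14(\mu_1+\mu_{-1})+\tfrac1{2n}\textstyle\sum_i\xi_i .$$
Hence $\langle\bar x,\mu_y\rangle/\langle\bar x,\xi_i\rangle\to n\cdot\mathrm{SNR}^2/2$. The vector being subtracted has the same order of signal-to-noise ratio as their learned weights.

Let $d$ and then $m$ tend to infinity, and project onto the signal plane. On average, the denoiser maps $\mu_y$ to $(\mu_y-\mu_{-y})/2$. It maps a noise patch to $-(\mu_1+\mu_{-1})/2$, so negatives of both classes appear on the background.

For sampling, suppose $\alpha_J\le1$ and the last step returns $\hat x$, so that $\Delta_1=1/\gamma_1$ and $\pi_1=0$. Then $\Lambda\ge2\gamma_1^2\varsigma_0^2$ and $\varsigma_0\ge1$. With $\Phi$ the normal distribution function,
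$$\mathbb P(\langle Y_0,\mu_y\rangle>0)\longrightarrow\Phi\Big(-\frac{\Lambda\|\mu\|}{4\varsigma_0}\Big)\le\Phi\Big(-\frac{\gamma_1^2\|\mu\|}2\Big).$$
For the zero network this probability is $1/2$.

### 5.2 Finite width

Theorem 3.3 gives the following coefficients, with decimals rounded.

| $m$ | 3 | 4 | 5 | 20 | 100 | $\infty$ |
|---|---|---|---|---|---|---|
| $c_m$ | $0.11$ | $0.04$ | $-0.02$ | $-0.38$ | $-5/7$ | $-1$ |

### 5.3 Prediction targets

For the target $\lambda\epsilon+\nu x$, the denoiser is $\hat x=(\lambda x_t-\beta f)/(\lambda\alpha-\nu\beta)$. For $1\ll\eta k\ll m^{1/4}$, Theorem 3.5 gives $\mathbb E\hat x$ as the following multiples of $\bar x$.

| Target | ReLU | Quadratic |
|---|---|---|
| Noise $\epsilon$ | $0$ | $-1$ |
| Velocity $\alpha\epsilon-\beta x$, with $\alpha^2+\beta^2=1$ | $1-\alpha^2$ | $1-2\alpha^2$ |
| Flow $\epsilon-x$, with $\alpha+\beta=1$ | $1-\alpha$ | $1-2\alpha$ |
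| Clean data $x$ | $1$ | $1$ |

## 6 Conclusion

The weight-tied quadratic diffusion model aligns with the data mean and then uses it with the wrong sign. This is a property of that architecture and target, and we make no claim about deep networks used in practice. For instance, a trainable output bias forces $\mathbb Ef=0$ at every stationary point, and hence $\mathbb E\hat x=\bar x$.

One case remains open. At fixed $d$ and low noise, we do not know whether gradient descent keeps its neurons aligned forever. Theorem 3.4 shows that, while the loss does not increase, the reflection lasts at least as long as the alignment does.

## A Preliminary lemmas

**Proof of Lemma 4.1.** The first two identities follow from $\hat x=x_t/\alpha-f/\gamma$. For the third, write
$$f=\big(T(h,h)+\tau\big)+2T(h,\epsilon)+\big(T(\epsilon,\epsilon)-\tau\big).$$
Given $h$, the three terms have Hermite degrees $0$, $1$ and $2$ in $\epsilon$, so they are orthogonal. Therefore
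$$\bar f=\mathbb E\,T(h,h)+\tau,\qquad Q=\mathbb E\|T(h,h)-\mathbb E\,T(h,h)\|^2+4\,\mathbb E\|T(h)\|^2+2\|T\|^2.\tag{4}$$
Only the middle term correlates with $\epsilon$, and $\operatorname{tr}T(h)=\langle\tau,h\rangle$. Hence
$$L=d+\mathbb E\|f\|^2-4\langle\tau,\bar h\rangle.\tag{5}$$
Substituting $\mathbb E\|f\|^2=\|\bar f\|^2+Q$ and $\langle\tau,\bar h\rangle=\langle\bar f,\bar h\rangle-A$ gives (2). ∎

These formulas hold for every symmetric tensor $T$. When $\|x_a\|\le R$ for all $a$, they give
$$2\|T\|^2\le Q\le C\|T\|^2,\qquad|A|\le\gamma^2R^2\|\bar h\|\,\|T\|.\tag{6}$$
In particular, by (2), $L\le d$ implies $\|e\|+\|T\|\le C$.

We also use the following special case of the convergence theorem of Absil et al. (2005).

**Lemma A.1.** *Let $F$ be real analytic on a Euclidean space and let $\eta>0$. Suppose the sequence $y_{k+1}=y_k-\eta\nabla F(y_k)$ is bounded and satisfies $F(y_{k+1})\le F(y_k)-\frac\eta2\|\nabla F(y_k)\|^2$. Then it converges to a stationary point of $F$.*

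## B Gradient descent

Gradient descent on the $w_r$ is gradient descent on $V=[v_1,\dots,v_m]$ with step $\eta\beta^{4/3}m^{-1/3}$. In this appendix we call that step $\eta$.

### B.1 The limiting trajectory

Let $H=\gamma[x_1,\dots,x_N]$, $G=V^\top V$ and $S=H^\top V$. By (4) and (5), $L-d$ is a polynomial $\mathcal L(G,S)$ that does not depend on $d$. Its gradient in $V$ is
$$\nabla_VL=2V\,\partial_G\mathcal L+H\,\partial_S\mathcal L.\tag{7}$$
So $(G^{k+1},S^{k+1})$ is a fixed polynomial function of $(G^k,S^k,H^\top H)$, and this function commutes with permutations of the neurons.

Under Condition 3.1, $(G^0,S^0,H^\top H)$ converges in probability to $(q'I,0,\gamma^2K)$, where $q'=q\beta^{4/3}m^{-1/3}$. Realize these limiting inner products by vectors in $\mathbb R^{N+m}$, and call gradient descent from them the limiting trajectory. For each fixed $k$, the pair $(G^k,S^k)$ converges in probability to its value on that trajectory. The quantities $L-d$, $\mathcal E$, $\langle v_r,\bar h\rangle$ and $\|\mathbb E\hat x-c\bar x\|^2$, for any real $c$, are polynomials in the inner products. They therefore converge too.

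On the limiting trajectory, $(G^k,S^k)$ is permutation invariant. Taking $u=m^{-1}\sum_rv_r$ and $b=G_{11}-G_{12}$ gives (3). We call configurations of this form *symmetric*.

Put $a=\|u\|$, $s=\langle u,h\rangle$ and $\bar s=\mathbb Es$. We have $\sum_rz_r=0$ and $\sum_rz_rz_r^\top=bP$, where $P$ is a projection of rank $m-1$ that annihilates $u$ and the data. Thus
$$T=mu^{\otimes3}+3b\,\mathrm{Sym}(u\otimes P)+\sum_rz_r^{\otimes3},$$
and the three terms are orthogonal. With $B=b^3(m-1)(m-2)/m$, this gives
$$\|T\|^2=m^2a^6+3(m-1)a^2b^2+B,\qquad\tau=\big(ma^2+(m-1)b\big)u.\tag{8}$$
Also $T(h)=s(muu^\top+bP)$ and $T(h,h)=ms^2u$. Hence
$$\bar f=\theta u,\qquad\theta=m\,\mathbb Es^2+ma^2+(m-1)b,\qquad A=m\bar s\,\mathbb Es^2,$$
$$Q=m^2a^2\operatorname{Var}(s^2)+4\big(m^2a^4+(m-1)b^2\big)\mathbb Es^2+2\|T\|^2.\tag{9}$$
Differentiating (2) in $b$ gives $\partial_bL=(m-1)D$, where
$$D=-2\langle u,e\rangle+8b\,\mathbb Es^2+12a^2b+6b^2(m-2)/m.\tag{10}$$

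At a symmetric configuration, $\partial_S\mathcal L$ has equal columns and $\partial_G\mathcal L$ is a linear combination of $I$ and $\mathbf 1\mathbf 1^\top$. Since $\partial_bG=I-\mathbf 1\mathbf 1^\top/m$, the coefficient of $I$ is $D$. By (7), the gradients at neurons $r$ and $r'$ differ by $2D(v_r-v_{r'})$. Therefore
$$b_{k+1}=(1-2\eta D_k)^2\,b_k,\tag{11}$$
and $bD=0$ at every symmetric stationary point.

### B.2 Convergence

**Proof of Lemma 4.2.** Since $m\ge3$, equations (2), (6) and (8) show that the symmetric configurations with $L\le L(V^0)$ form a compact set. Choose $\eta_0$ so that $\eta\|\nabla L\|\le1$ and $2\eta|D|<1$ on this set, and $\eta\|\nabla^2L\|_{\rm op}\le1$ on its unit neighborhood.

By Taylor's theorem and induction, the iterates remain in the set and satisfy the descent inequality of Lemma A.1. They therefore converge to a stationary point. Since $b_0=q'>0$, equation (11) gives $b_k>0$ for all $k$. It also gives $D\ge0$ at the limit, since otherwise $b_k$ would grow geometrically.

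*The limit is not zero.* Suppose it is, and put $g_k=\|v_1^k\|^2$, so that $0<g_k\to0$. In (5), the term $\mathbb E\|f\|^2$ is homogeneous of degree six in $V$. Thus
$$\nabla_{v_r}L=-4\big(\|v_r\|^2I+2v_rv_r^\top\big)\bar h+O(\|V\|^5).\tag{12}$$
With $\zeta_k=-\bar s_k$, we obtain
$$\zeta_k-\zeta_{k+1}=(4+o(1))\,\eta\,\big(\|\bar h\|^2g_k+2\zeta_k^2\big).\tag{13}$$
So $\zeta_k$ eventually decreases strictly to zero, and is then positive.

Equation (10) gives $D_k=4\zeta_k+O(g_k^2)$. Combine this with (11), (13) and the inequality $\log(\zeta_k/\zeta_{k+1})\ge(\zeta_k-\zeta_{k+1})/\zeta_k$ to get
$$\log\frac{b_k}{b_{k+1}}\le\Big(\frac{4\zeta_k^2}{\|\bar h\|^2g_k+2\zeta_k^2}+o(1)\Big)\log\frac{\zeta_k}{\zeta_{k+1}}.$$
Because $\zeta_k^2\le\|\bar h\|^2g_k$, the fraction is at most $4/3$. Summing over $k$ gives $b_k\ge c\zeta_k^{3/2}$ for large $k$. Since $g_k\ge b_k/2$, the fraction then tends to zero, and summing again gives $b_k\ge c\zeta_k^{1/2}$. But (13) implies $\zeta_k\ge cg_k\ge c\zeta_k^{1/2}$, which contradicts $\zeta_k\to0$.

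*The neurons do not coincide.* By (8), the limit has $T\ne0$. Stationarity of (5) under rescaling of $V$ gives
$$\mathbb E\|f\|^2=2\langle\tau,\bar h\rangle>0.$$
Hence $L<d$, $\bar s>0$ and $A>0$. Since $\langle\bar f,e\rangle=2\langle\tau,\bar h\rangle+2A-\|\bar f\|^2$, the same identity gives
$$\theta\langle u,e\rangle=Q+2A>0.\tag{14}$$
If $b=0$, then (10) would give $D<0$. So $b>0$, and therefore $D=0$. ∎

### B.3 Stationary point

**Proof of Lemma 4.3.** Constants here depend only on $R$, $\gamma$ and $\|\bar h\|$. Since $L<d$, the quantities $\|e\|$, $\|\bar f\|$, $Q$ and $A$ are at most $C$. It therefore suffices to treat $m$ above a large constant. Combining $D=0$ with (14) gives
$$Q+2A=\theta\,\big(4b\,\mathbb Es^2+6a^2b+3b^2(m-2)/m\big).\tag{15}$$

*Step 1: the common part is small.* Put $\chi=a^2/b$. The left side of (15) is at least $2m^2a^6$, and the right side is at most $Cmb(a^2+b)^2$. So $m\chi^3\le C(1+\chi)^2$, which gives $\chi\le Cm^{-1/3}$. Using $\theta a=\|\bar f\|\le C$, we get
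$$\theta\asymp mb,\qquad mab\le C,\qquad ma^3\le C\chi.$$

*Step 2: the mean is reflected.* Differentiate (2) in $u$ within the orthogonal complement of the $z_r$, which contains $u$, $e$ and the data. Stationarity gives
$$2\theta e=\nabla_u(Q+4A)-2\langle u,e\rangle\nabla_u\theta .$$
By the formulas in Section B.1, the right side has norm at most $C(m^2a^5+mab^2+ma^2)$. Dividing by $\theta$ and using Step 1,
$$\|e\|\le C(\chi+1/m).\tag{16}$$

*Step 3: the exact scales.* For large $m$ we now have $\|e\|\le\|\bar h\|$. From $\theta u=2\bar h-e$ it follows that $\theta a\asymp1$ and $\theta\bar s\ge\|\bar h\|^2$. Hence $mab\asymp1$ and $\bar s\asymp a$. Since $\bar s^2\le\mathbb Es^2\le Ca^2$, we get
$$A\asymp ma^3,\qquad B\asymp mb^3,\qquad AB\asymp1/m.$$
By (8) and (9), $Q=2B+O(m^2a^6+ma^2b^2)=2B+O(\chi A+1/m)$. The right side of (15) equals $3B+O(ma^2b^2)=3B+O(1/m)$. Therefore
$$B=2A+O(\chi A+1/m).$$
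Since $\max(A,B)\ge cm^{-1/2}$, this forces $A\asymp B\asymp m^{-1/2}$. Thus $a$, $b$, $\chi$ and $Q$ are all of order $m^{-1/2}$, and (16) bounds $e$. ∎

**Proof of Theorem 3.1.** By Lemmas 4.1–4.3, the claimed inequalities hold at the endpoint of the limiting trajectory, and they are strict after enlarging $C$. They therefore hold strictly along that trajectory from some $k_0$ onward. Apply the convergence in probability from Section B.1 to the finitely many $k\in[k_0,k_1]$. ∎

### B.4 Critical width

**Proof of Theorem 3.3.** As above, it suffices to treat the endpoint of the limiting trajectory. Rescale $V$ by $\gamma^{-1/3}$ and $L-d$ by $\gamma^{-2}$, keeping the same letters. The loss becomes
$$\mathbb E\|\gamma^2T(x,x)+\tau\|^2+4\gamma^2\,\mathbb E\|T(x)\|^2+2\|T\|^2-4\langle\tau,\bar x\rangle,$$
and $\mathbb E\hat x=\bar x-\tau-\gamma^2\,\mathbb E\,T(x,x)$. As $\gamma\to0$, the coefficients of this polynomial loss converge to those of
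$$L_0=\|\tau\|^2+2\|T\|^2-4\langle\tau,\bar x\rangle .$$

The endpoints have negative loss, and $\|\tau\|\le\sqrt{N+m}\,\|T\|$. So by (8) they are bounded uniformly in $\gamma\le1$. They are also bounded away from zero. Indeed, the rescaled form of (12) holds uniformly in $\gamma\le1$, and its first term has norm at least $4\|v_r\|^2\|\bar x\|$.

Every accumulation point as $\gamma\to0$ is thus a nonzero symmetric stationary point of $L_0$ with $\partial_bL_0=0$. Stationarity under rescaling gives $\langle\tau,2\bar x-\tau\rangle=2\|T\|^2>0$, so $u\ne0$. If $b=0$, then $\partial_bL_0=-2(m-1)\langle u,2\bar x-\tau\rangle<0$. Hence $b>0$.

The correlation $\rho=G_{12}/G_{11}$ is a function of $a^2/b$ with positive derivative and values in $(-1/(m-1),1)$. For fixed $\rho$, the vector $\tau$ is a positive constant times $a^2u$. So $(\tau,\rho)$ are local coordinates for $(u,b)$. Since $\|\tau\|^2=\sum_{r,r'}G_{rr}G_{r'r'}G_{rr'}$ and $\|T\|^2=\sum_{r,r'}G_{rr'}^3$,
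$$L_0=\Big(1+\frac2{\omega(\rho)}\Big)\|\tau\|^2-4\langle\tau,\bar x\rangle,\qquad\omega(\rho)=\frac{1+(m-1)\rho}{1+(m-1)\rho^3}.$$

Stationarity in $\rho$ reads $2(m-1)\rho^3+3\rho^2=1$. The left side is at most $3/4$ on $(-1/(m-1),0]$ and is increasing for $\rho>0$. Hence $\rho=\rho_m$ and $\omega=1/(3\rho_m^2)$. Stationarity in $\tau$ gives $\tau=2\bar x/(1+6\rho_m^2)$, so $\bar x-\tau=c_m\bar x$.

Finally, $c_m<0$ means $\rho_m<6^{-1/2}$. This is equivalent to $m-1>6^{3/2}/4\approx3.67$. ∎

## C Sampling

**Proof of Theorem 3.2.** Let $T_j$ and $\tau_j$ belong to level $j$, so that $f(W_j,\alpha_jY)=\gamma_j^2T_j(Y,Y)$. Lemma 4.1, (4) and (6) give
$$\|T_j\|+\|\tau_j-2\gamma_j\bar x\|\le C\varepsilon .$$
Since $Z_j\sim\mathcal N(0,\varsigma_j^2I)$,
$$\mathbb E\|T_j(Z_j,Z_j)-\varsigma_j^2\tau_j\|^2=2\varsigma_j^4\|T_j\|^2,\qquad\mathbb E\|T_j(Z_j)\|^2=\varsigma_j^2\|T_j\|^2 .$$
Put $\varepsilon'=\varepsilon/\sqrt\delta\le1$. By Markov's inequality, with probability at least $1-\delta$, both random norms are at most $C\varepsilon'$ for every $j$.

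On this event let $U_j=Y_j-Z_j$, and expand
$$T_j(Y_j,Y_j)=T_j(Z_j,Z_j)+2T_j(Z_j,U_j)+T_j(U_j,U_j).$$
Then (1) gives
$$\big\|U_{j-1}-U_j+2\Delta_j\gamma_j^3\varsigma_j^2\,\bar x\big\|\le C\varepsilon'(1+\|U_j\|)^2 .$$
Since $U_J=0$, downward induction gives $\|U_j\|\le C$ for all $j$. Summing the displayed inequalities proves the theorem. ∎

## D Further optimization

**Proof of Theorem 3.4.** *Part 1.* By Lemma 4.3 we may take $k_0$ so that, with probability tending to one, $\|e\|^2+Q+4A\le Cm^{-1/2}$ at $W^{k_0}$ and $\|x_a\|\le R$ for all $a$. By (2), the same bound holds at every $W$ with $L(W)\le L(W^{k_0})$.

By (6), $Q+4A\ge-2\gamma^4R^4\|\bar h\|^2$, which gives the first claim. If all $\langle w_r,\bar x\rangle\ge0$, then $A\ge0$, which gives the second.

*Part 2.* The function $\Psi=Q+4A$ is a strictly convex quadratic on the space of all symmetric tensors. Let $T^*$ be its minimizer. By (2), every $W$ satisfies
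$$L(W)\ge d-4\|\bar h\|^2+\Psi(T^*)+\|e\|^2.\tag{17}$$
We construct networks whose loss nearly equals the first three terms on the right.

Let $X$ be the span of the data. Projecting all three indices of a tensor onto $X$ preserves $A$ and, by (4), does not increase $Q$. So $T^*$ is supported on $X$. Real cubes span the symmetric tensors on $X$, and a real multiple of a cube is a cube. Hence $T^*$ is a sum of at most $\binom{N+2}3$ cubes. Also $\Psi(T^*)\le0$, so (6) gives $\|T^*\|\le C$.

Let $v=2\bar h-\bar f(T^*)\in X$. By (4), $\|v\|\le C\sqrt N$. Choose orthonormal vectors $o_1,\dots,o_\ell$ orthogonal to $X$, and put
$$P=\sum_io_io_i^\top,\qquad T'=\frac3\ell\,\mathrm{Sym}(v\otimes P).$$
Then
$$\tau(T')=v,\qquad T'(h,h)=0,\qquad T'(h)=\frac{\langle v,h\rangle}\ell P,\qquad\|T'\|^2=\frac{3\|v\|^2}\ell .$$
Moreover $T'\perp T^*$ and $T'(h)\perp T^*(h)$. So $T^*+T'$ has $e=0$ and $\Psi\le\Psi(T^*)+CN/\ell$.

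The classical identity
$$(t^2v+o/t)^{\otimes3}+(t^2v-o/t)^{\otimes3}=6\,\mathrm{Sym}(v\otimes o\otimes o)+2t^6v^{\otimes3}$$
shows, as $t\to0$, that $T'$ is a limit of sums of $2\ell$ cubes. Setting unused neurons to zero, we obtain
$$\inf L\le d-4\|\bar h\|^2+\Psi(T^*)+CN/\ell .$$
Together with (17) and Lemma 4.1, this proves the claim. ∎

## E General activations and targets

**Proof of Theorem 3.5.** We use the original weights $w_r$. Put $\phi(z)=\sigma(\beta z)$, $y=h+\epsilon$ and $\psi(s,v)=\mathbb E\,\phi(s+\sqrt vZ)$. For $v>0$ the function $\psi$ is smooth and satisfies $2\partial_v\psi=\partial_s^2\psi$.

Let $a_j=\partial_s^j\psi(0,q)$. Gaussian integration by parts gives $\kappa=qa_2/a_0$. If $\sigma$ is positively homogeneous of degree $p$, then $\psi(0,v)$ is proportional to $v^{p/2}$, so $\kappa=p$. Define
$$u=m^{-1/2}\sum_rw_r,\qquad f^\star=(\nu+\lambda\gamma\kappa)\bar x,\qquad U=3\sqrt q+2\|f^\star\|/|a_0|+1 .$$

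**Initialization.** The standard bound on the largest singular value of a Gaussian matrix gives $\|W^0\|_{\rm op}\le3\sqrt q$, except with probability $e^{-d/2}\le m/d$. This also gives $\|u^0\|\le3\sqrt q$. The sum $\sum_r(\|w_r^0\|^2-q)^2$ has mean $2q^2m/d$, so it is at most $q^2/16$ except with probability $32m/d$. We work on both events.

**The output at one iterate.** Suppose that, for some $M\ge1$ and a small constant $\varepsilon_0$,
$$\|u\|\le U,\qquad\max_r\|w_r-w_r^0\|\le M/\sqrt m,\qquad\varepsilon:=M^2/\sqrt m\le\varepsilon_0.\tag{18}$$
The constants below do not depend on $M$. We have $\|W\|_{\rm op}\le CM$ and $\|w_r\|^2\in[q/2,2q]$. For $\|x\|\le R$, put
$$\delta_r(x)=|\langle w_r,x\rangle|+\big|\|w_r\|^2-q\big|,\qquad\psi_{r,j}=\partial_s^j\psi(\langle w_r,h\rangle,\|w_r\|^2).$$
Then $\sum_r\delta_r(x)^2\le CM^2$, and $\psi_{r,j}=a_j+O(\delta_r(x))$ for $j\le3$. Therefore
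$$\|\mathbb E_\epsilon f-a_0u\|=m^{-1/2}\Big\|\sum_r(\psi_{r,0}-a_0)w_r\Big\|\le C\varepsilon.\tag{19}$$

Write $\phi_r$ and $\phi_r'$ for $\phi$ and $\phi'$ evaluated at $\langle w_r,y\rangle$. For a unit vector $z$, the Gaussian Poincaré inequality gives
$$\operatorname{Var}_\epsilon\langle z,f\rangle\le\frac1m\,\mathbb E_\epsilon\Big\|\sum_r\langle z,w_r\rangle\phi_r'w_r\Big\|^2\le\frac{C\|W\|_{\rm op}^4}m .$$
Combining this with (19),
$$\mathbb E\langle z,f-a_0u\rangle^2\le C\varepsilon^2.\tag{20}$$

**The gradient at one iterate.** With $J_r=\phi_rI+\phi_r'\,yw_r^\top$, differentiation under the expectation gives
$$\nabla_{w_r}L=\frac2{\sqrt m}\,\mathbb E\big[J_r(f-\lambda\epsilon-\nu x)\big].$$
By (20) and Cauchy–Schwarz, $\|\mathbb E[J_r(f-a_0u)]\|\le C\varepsilon$. Gaussian integration by parts gives
$$\mathbb E_\epsilon J_r=\psi_{r,0}I+(\psi_{r,1}h+\psi_{r,2}w_r)w_r^\top,$$
$$\mathbb E_\epsilon[J_r\epsilon]=\nabla_{w_r}\big(\|w_r\|^2\psi_{r,1}\big)=2\psi_{r,1}w_r+\|w_r\|^2(\psi_{r,2}h+\psi_{r,3}w_r).$$
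Substituting these, and using $a_0f^\star=\nu a_0\bar x+\lambda qa_2\bar h$, we obtain
$$\frac{\sqrt m}2\nabla_{w_r}L=a_0(a_0u-f^\star)-\lambda(2a_1+qa_3)w_r+O\big(\varepsilon+\mathbb E\delta_r(x)+|\langle w_r,u\rangle|\big).\tag{21}$$
In particular, $\|\nabla_{w_r}L\|\le\Gamma/\sqrt m$ for a constant $\Gamma$.

Now average (21) over $r$. The average of $w_r$ is $u/\sqrt m$. By Cauchy–Schwarz, the averages of $\mathbb E\delta_r(x)$ and $|\langle w_r,u\rangle|$ are $O(M/\sqrt m)$. So the next value $u^+$ satisfies
$$a_0u^+-f^\star=(1-2\eta a_0^2)(a_0u-f^\star)+O(\eta\varepsilon).\tag{22}$$

**Induction.** Put $M_k=1+\Gamma\eta k$ and $\varepsilon_k=M_k^2/\sqrt m$. Choose $c$ so that $\varepsilon_k\le\varepsilon_0$ whenever $1+\eta k\le cm^{1/4}$. We claim that (18) holds throughout this range with $M=M_k$.

It holds at $k=0$. Suppose it holds at all steps before $k$. The gradient bound then gives the displacement bound at step $k$. Since $\varepsilon_k$ is increasing, summing (22) gives
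$$\|a_0u^k-f^\star\|\le e^{-2a_0^2\eta k}\|a_0u^0-f^\star\|+C\varepsilon_k.$$
For small enough $\varepsilon_0$ this implies $\|u^k\|\le U$, which completes the induction. The last display and (19) prove the theorem. ∎
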